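# How many hidden neurons does multi-class AUC need? Sharp thresholds for a freely chosen shared hidden layer

Claude

*Autonomous unpublished manuscript*

## Highlights

- With $k$ classes and at most $s$ plausible labels per input, $s$ large, the worst-case width needed to approach the optimal $AUC_M$ is asymptotically $2sk/(s+k)$.
- With exactly $s\le k/2$ equally plausible labels, the threshold is $2s(k-s)/k$.
- For every distribution and $d\ge3$, the infimum of the $AUC_M$ risk at width $d$ is within a factor $1+16k/d$ of the Bayes risk. The order $k/d$ cannot be improved.
- The lower bounds hold for every hidden layer, random or trained, and for every sample size.

## Abstract

Extreme learning machines for multi-class AUC optimization compute $k$ class scores from one shared layer of $d$ hidden neurons. This paper studies how much of the Hand–Till measure $AUC_M$ this architecture must lose, even when the hidden layer is an arbitrary function chosen with full knowledge of the distribution. First, suppose that each input has at most $s$ labels of positive probability, with $s$ large. The worst case then has a sharp threshold at the harmonic mean $2sk/(s+k)$. A factor $1+\varepsilon$ above it, the excess risk is exponentially small in $s$. A factor $1-\varepsilon$ below it, the excess risk can exceed a positive constant depending only on $\varepsilon$. Second, for exactly $s\le k/2$ equally plausible labels, the same transition occurs at $2s(k-s)/k$. Third, over all distributions, the worst ratio of excess risk to Bayes risk is $\Theta_\varepsilon(k/d)$ for $3\le d\le(1-\varepsilon)k$ and large $k$. Finally, a lower bound on the square surrogate risk is given, which is attained for deterministic labels and even $d<k$. The upper bounds use designed hidden layers with unrestricted precision, not random ones.

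**Keywords:** Extreme learning machine (ELM), Multi-class AUC, Hidden layer width, Lower bounds, Upper Bound Theorem

## 1. Introduction

The measure $AUC_M$ of Hand and Till [1] extends the Area Under the ROC Curve to several classes by averaging over ordered pairs of classes. It does not depend on the class proportions, which makes it a natural target for imbalanced data.

Yang et al. [2] proposed $ELM_M^{AUC}$ to optimize this measure. The algorithm draws one random hidden layer and fits a linear output for each class under a pairwise square loss. Its excess surrogate risk is bounded by a sample error plus an approximation error. The second term is left unevaluated, and learning better features is suggested as future work. Ref. [3] later established consistency over all measurable scorers, together with generalization bounds for deep models. Neither analysis determines how wide the shared layer has to be. The question matters when classes are numerous, as in recent AUC experiments on ImageNet-LT and iNaturalist [4].

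Narrow output layers have been studied elsewhere under the name of the softmax bottleneck [5]. Alon et al. [6] realized sign patterns with few sign changes by polynomials of low degree. Grivas et al. [7] showed that $2s+1$ features can output every set of at most $s$ labels. Wang et al. [8] showed that exact retrieval of all such sets from $k$ items requires dimension $\min\{2s,k-1\}$. Ref. [9] studies retrieval with a margin, and Ref. [10] determines a related storage capacity up to logarithmic factors.

These results do not settle the question for $AUC_M$. A label set that cannot be represented may have negligible probability. Moreover, AUC compares the scores of *different inputs* for one class, so each class may use its own monotone scale. The classical average-case results are also insufficient: Cover [11] treats unbiased binary labels, and Donoho and Tanner [12] treat randomly drawn vectors. We need a bound for sparse, graded labels that holds for every choice of output weights and tolerates errors.

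Write $k$ for the number of classes and $d$ for the width. The contributions of this paper are as follows.

- For at most $s$ plausible labels per input and large $s$, we locate the width threshold at $2sk/(s+k)$. For exactly $s\le k/2$ equally plausible labels, we locate it at $2s(k-s)/k$ (Theorems 2 and 4).
- We show that the worst relative excess risk over all distributions has order $k/d$, for $3\le d\le(1-\varepsilon)k$ and large $k$ (Theorems 1 and 5). If $d=o(k)$, the best $AUC_M$ at width $d$ can tend to $1/2$ while the optimum tends to $1$.
- We bound from below the approximation error in the analysis of $ELM_M^{AUC}$ (Theorem 6).

The lower bounds apply to all hidden layers. The upper bounds are existence results for a hidden layer designed from the distribution.

Section 2 fixes the setting. Section 3 gives the constructions, and Section 4 proves the lower bounds. Section 5 draws the consequences for ELM, and Section 6 concludes.

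## 2. Preliminaries

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, and $I[A]$ for the indicator of an event $A$. Table 1 lists the recurring symbols.

Table 1: Main symbols

| symbol | meaning |
|---|---|
| $k\ge3$ | number of classes ($n_c$ in Ref. [2]) |
| $d\ge1$ | number of hidden neurons ($n_h$ in Ref. [2]) |
| $P_i$ | distribution of the input given class $i$ |
| $Q$ | the mixture $\frac1k\sum_iP_i$ |
| $\eta_i$ | $\frac1k\,dP_i/dQ$, the posterior under equal priors |
| $H(a,b)$ | the harmonic mean $2ab/(a+b)$ |

A distribution is **$s$-sparse** if $\eta(x)$ has at most $s$ nonzero entries almost surely. It is **$s$-flat** if $\eta(x)$ is uniform on exactly $s$ labels almost surely. Every distribution is $k$-sparse.

### 2.2. The $AUC_M$ risk

Let $\psi(u,v)=I[u<v]+\frac12I[u=v]$. For a scorer $f=(f_1,\dots,f_k)$ and independent $X_i\sim P_i$, define

$$R(f)=1-AUC_M(f)=\frac1{k(k-1)}\sum_i\sum_{j\ne i}\mathbb E\,\psi\big(f_i(X_i),f_i(X_j)\big).$$

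Let $R^*$ be its infimum over measurable scorers. Below, $X,X'\sim Q$ are independent, and a prime denotes evaluation at $X'$. The next lemma is the usual description of optimal ranking [3, 13].

**Lemma 1.** *For every scorer $f$,*

$$R^*=\frac{k}{2(k-1)}\sum_i\mathbb E\big[\min(\eta_i,\eta_i')\,(1-\max(\eta_i,\eta_i'))\big],\tag{1}$$

$$R(f)-R^*=\frac k{k-1}\sum_i\mathbb E\big[(\eta_i-\eta_i')_+\,\psi(f_i,f_i')\big].\tag{2}$$

*Proof.* Since $dP_i=k\eta_i\,dQ$ and $\sum_i\eta_i=1$, we have $R(f)=\frac k{k-1}\sum_i\mathbb E[\eta_i(1-\eta_i')\psi(f_i,f_i')]$. Now write

$$\eta_i(1-\eta_i')=\min(\eta_i,\eta_i')(1-\max(\eta_i,\eta_i'))+(\eta_i-\eta_i')_+ .$$

The first term is symmetric and $\psi(u,v)+\psi(v,u)=1$, so it contributes the right side of Eq. (1). The second contributes the right side of Eq. (2), which is nonnegative and vanishes for $f=\eta$. □

For an $s$-flat distribution, $\eta_i=1/s$ with probability $s/k$. Hence

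$$R^*=\frac{s-1}{2(k-1)}.\tag{3}$$

### 2.3. Brief review of the shared hidden layer

A scorer has **width $d$** if $f_i(x)=\beta_i^\top h(x)$ for a measurable map $h$ into $\mathbb R^d$ and vectors $\beta_i\in\mathbb R^d$. In Ref. [2], $h$ is random and the $\beta_i$ solve least squares problems. We allow both to be arbitrary and study

$$\Delta_d=\inf\{R(f)-R^*:\ f\text{ has width }d\}.$$

If $d\ge k$, then $\Delta_d=0$, because $h$ may contain $\eta$.

### 2.4. Random subsets

We use two standard facts.

- **McDiarmid's inequality** [14]. If a function of $n$ independent variables changes by at most $b$ when one variable changes, each one-sided deviation of size $y$ from its mean has probability at most $\exp(-2y^2/(nb^2))$.
- **The most likely type** [15, Section 11.1]. Suppose $n$ i.i.d. letters from an alphabet of size $q+1$ have integer expected counts. Then all counts equal their expectations with probability at least $(n+1)^{-q}$.

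Split a finite set $T$ of integers into maximal runs of consecutive elements. Let $w(T)$ be the sum of the run lengths, each rounded up to an even number. Equivalently, $w(T)/2$ is the least number of pairs $\{j,j+1\}$ that cover $T$. Thus $w$ is monotone, $|T|\le w(T)\le2|T|$, and adding one element changes $w$ by at most $2$.

There is a polynomial $g_T$ of degree $w(T)$ that vanishes on $T$ and is positive at all other integers. To obtain it, pair consecutive elements within each run. Take a factor $(y-j)(y-j-1)$ for each pair and $(y-j)^2$ for each unpaired element.

**Lemma 2.** *Let $T_{\nu,\theta}$ contain each element of $[\nu]$ independently with probability $\theta$. Then*

$$\frac{2\theta\nu}{1+\theta}\le\mathbb E\,w(T_{\nu,\theta})\le\frac{2\theta\nu}{1+\theta}+1,$$

*and each one-sided deviation of size $y$ has probability at most $e^{-y^2/(2\nu)}$.*

*Proof.* The number $w/2$ counts the elements in odd positions of their runs. The probability $p_j$ that $j$ is such an element satisfies $p_0=0$ and $p_j=\theta(1-p_{j-1})$. Hence $p_j=\theta(1-(-\theta)^j)/(1+\theta)$. Sum over $j$, using $0\le-\sum_{j=1}^\nu(-\theta)^j\le\theta$. The tail bound is McDiarmid's inequality with $b=2$. □

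## 3. Proposed constructions

### 3.1. A polynomial hidden layer

As in Refs. [6–8], we place the output weights on the moment curve. For AUC, the scores must also be comparable across inputs. Algorithm 1 achieves this by encoding the posterior on an exponential scale. When the support of $\eta(x)$ is too costly to represent, the small entries are raised to a common floor.

> **Algorithm 1: Polynomial hidden layer**
>
> **Input:** $\eta$, a width $3\le d<k$, a permutation $\sigma$ of $[k]$, and $L>1$.
>
> 1. Set $\beta_i=(1,\sigma(i),\dots,\sigma(i)^{d-1})$ and $r=\lfloor(d-1)/2\rfloor$.
> 2. For an input $x$, let $\gamma(x)$ be the $(r+1)$-th largest entry of $\eta(x)$. Set $\tau(x)=0$ if $w(\sigma(\operatorname{supp}\eta(x)))<d$, and $\tau(x)=\gamma(x)$ otherwise.
> 3. Let $T=\{i:\eta_i(x)>\tau(x)\}$. Let $e_j$, $j\in T$, be the Lagrange basis polynomials for the nodes $\sigma(j)$. Fix a positive multiple $g$ of $g_{\sigma(T)}$, depending only on $\sigma(T)$, with $g\ge1+\sum_j|e_j|$ on $[k]\setminus\sigma(T)$.
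> 4. Set $p_x=L^{-\tau(x)}g+\sum_{j\in T}L^{-\eta_j(x)}e_j$.
>
> **Output:** the $\beta_i$, and the coefficient vector $h(x)$ of $-p_x$.

**Theorem 1.** *Let $d\ge3$ and $1\le s\le k$. Put $\varphi=\mathbb P(w(S)\ge d)$, where $S$ is a uniform $s$-subset of $[k]$. Every $s$-sparse distribution satisfies*

$$\Delta_d\le\frac{16k}{d}\,\varphi\,R^*.$$

*In particular, $\Delta_d\le16(k/d)R^*$ for every distribution.*

*Proof.* We may assume $d<k$. In Algorithm 1, either $T$ is a support that passed the test in Step 2, or $|T|\le r$. In both cases $w(\sigma(T))<d$, so $\deg p_x<d$ and $f_i(x)=-p_x(\sigma(i))$ has width $d$.

Put $u_i=\max(\eta_i,\tau)$. Steps 3 and 4 give

$$L^{-u_i(x)}\le p_x(\sigma(i))\le A\,L^{-u_i(x)},$$

where $A$ is independent of $x$ and $L$, since there are finitely many sets $T$. If $\eta_i(x)$ exceeds both $\eta_i(x')$ and $\tau(x')$, then $u_i(x)>u_i(x')$. In that case $f_i(x)>f_i(x')$ for all large $L$. Eq. (2) and dominated convergence yield

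$$\Delta_d\le\frac k{k-1}\sum_i\mathbb E\big[\eta_i\,I[\eta_i\le\tau']\big].$$

Now choose $\sigma$ uniformly. By monotonicity of $w$, each fixed input fails the test in Step 2 with probability at most $\varphi$. Therefore

$$\Delta_d\le\frac k{k-1}\,\varphi B,\qquad B=\sum_i\mathbb E\big[\eta_i\,I[\eta_i\le\gamma']\big].$$

Let $\bar\eta_i=\eta_iI[\eta_i\le1/2]$. At least $r$ entries of $\eta'$ lie in $[\gamma',1/2]$, so

$$\eta_i\,I[\eta_i\le\gamma']\le\frac1r\sum_j\min(\bar\eta_i,\bar\eta_j').$$

By independence and the Cauchy–Schwarz inequality,

$$B\le\frac1r\int_0^\infty\Big(\sum_i\mathbb P(\bar\eta_i>y)\Big)^2dy\le\frac kr\sum_i\mathbb E\min(\bar\eta_i,\bar\eta_i').$$

Finally, $\min(\bar\eta_i,\bar\eta_i')\le2\min(\eta_i,\eta_i')(1-\max(\eta_i,\eta_i'))$. Eq. (1) gives $\frac k{k-1}B\le4kR^*/r$, and $r\ge d/4$. □

### 3.2. Widths above the thresholds

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $s_0$ such that, for $s\ge s_0$, we have $\Delta_d\le e^{-cs}R^*$ in each of the following cases.*

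*(a) The distribution is $s$-sparse, $s\le k$, and $d\ge(1+\varepsilon)H(s,k)$.*

*(b) The distribution is $s$-flat, $s\le k/2$, and $d\ge(1+\varepsilon)H(s,k-s)$.*

*Proof.* Both harmonic means are at least $s$.

(a) If $d>2s$, then $\varphi=0$ in Theorem 1. Otherwise $(1+\varepsilon)H(s,k)\le2s$, which gives $k\le s/\varepsilon$ and hence $k/d\le1/\varepsilon$. Apply Lemma 2 with $\nu=k$ and $\theta=s/k$, so that $2\theta\nu/(1+\theta)=H(s,k)$. Conditioning on the size being $s$ gives

$$\varphi\le(k+1)\exp\big(-(\varepsilon s-1)^2/(2k)\big).$$

Since $k\le s/\varepsilon$, Theorem 1 proves the claim.

(b) Use the same $\beta_i$. For $S\subseteq[k]$, let $v(S)$ count the $j<k$ for which exactly one of $j,j+1$ lies in $S$. Call $x$ good if $S=\sigma(\operatorname{supp}\eta(x))$ has $v(S)<d$.

For good $x$, some polynomial with $v(S)$ half-integer roots is positive on $S$ and negative on $[k]\setminus S$. Let $h(x)$ be its coefficient vector, and put $h(x)=0$ for all other $x$. If $x$ is good and $\eta_i(x)>\eta_i(x')$, then $f_i(x)>0\ge f_i(x')$. Eq. (2), averaged over $\sigma$, gives $\Delta_d\le2\,\mathbb P(v(S)\ge d)$ for a uniform $s$-subset $S$.

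This probability is zero if $d>2s$. Otherwise $k\le2s/\varepsilon$. The variable $v(T_{k,s/k})$ has mean at most $H(s,k-s)$ and differences at most $2$. Consequently

$$\Delta_d\le2(k+1)\exp\big(-\varepsilon^2s^2/(2k)\big).$$

By Eq. (3), $R^*\ge\varepsilon/8$ for $s\ge2$, which completes the proof. □

## 4. Lower bound analysis for arbitrary hidden layers

A scorer with small excess risk can be thresholded to recover most entries of the posterior. We show that a narrow layer produces too few threshold patterns for this to be possible.

### 4.1. Preliminaries and notations

An **arrangement** consists of vectors $\beta_1,\dots,\beta_n\in\mathbb R^d$ and real thresholds $t_{i,l}$ for $i\in[n]$, $l\in[q]$. Its **patterns** are the words $a(z)\in\{0,\dots,q\}^n$ given by

$$a_i(z)=\#\{l:\beta_i^\top z>t_{i,l}\},\qquad z\in\mathbb R^d.$$

Let $\mathcal P$ be the set of patterns. A family of hyperplanes is in **general position** if every subfamily with a common point has linearly independent normals.

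When bounding $\mathcal P$ from above, we may assume that $t_{i,1}<\dots<t_{i,q}$ and that the hyperplanes $\beta_i^\top z=t_{i,l}$ are in general position. Indeed, choose one witness $z$ for each pattern and raise the thresholds slightly, so that no witness lies on a hyperplane. A small generic perturbation, followed by sorting the thresholds, preserves the patterns of all witnesses.

For $(q+1)m\le n$, let $\mathcal A(n,m,q)$ be the set of words of length $n$ in which each of $1,\dots,q$ occurs exactly $m$ times and all other letters are $0$. The **hard distribution** $\mathcal D(k,m,q)$ draws $X$ uniformly from $\mathcal A(k,m,q)$ and sets

$$\mathbb P(Y=i\mid X=a)=a_i/\Lambda,\qquad\Lambda=mq(q+1)/2.$$

By symmetry the labels are uniform. Thus $Q$ is uniform and $\eta_i(a)=a_i/\Lambda$. This distribution is $qm$-sparse, and it is $m$-flat when $q=1$.

We use McMullen's **Upper Bound Theorem** [16]. It states that a polytope of dimension $D$ with $N$ vertices has, in each dimension, at most as many faces as the cyclic polytope $\operatorname{conv}\{(j,j^2,\dots,j^D):j\in[N]\}$. The proper faces of the latter are simplices. The next lemma combines this theorem with Gale's evenness argument [17].

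**Lemma 3.** *Let $P=\{z\in\mathbb R^d:\beta_i^\top z\le t_i,\ i\in[\nu]\}$ have boundary hyperplanes in general position. Call $T\subseteq[\nu]$ attainable if some point of $P$ satisfies all constraints in $T$ with equality. For each $r$, the number of attainable $r$-sets is at most*

$$\#\{T\subseteq[\nu]:|T|=r,\ w(T)\le d+2\}.$$

*Proof.* We may assume that $r\ge1$ and that an attainable $r$-set exists, so $r\le d$. The normals of the constraints active at a point are independent, so $P$ has a point at which all constraints are strict. Move this point to the origin and rescale so that every $t_i=1$.

Suppose $T$ is attained at $z$. The hyperplane $\{y:y^\top z=1\}$ supports $\Pi=\operatorname{conv}\{\beta_i\}$ and meets it in a simplex. Hence $T$ indexes the vertices of an $(r-1)$-dimensional face of $\Pi$, and distinct sets give distinct faces. If $\dim\Pi=r-1$, there is only one such face, and $w([r])\le d+2$.

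Otherwise apply the Upper Bound Theorem to $\Pi$, with $D\le d$ and $N\le\nu$. For a proper face $F\subset[N]$ of the cyclic polytope, some polynomial of degree at most $D$ vanishes on $F$ and is positive on $[N]\setminus F$. A run of $F$ that avoids $1$ and $N$ lies between two positive values. The number of roots between those values, counted with multiplicity, is even. At most two runs contain $1$ or $N$, so $w(F)\le D+2$. □

### 4.2. The probability of a pattern

For $0<\rho\le1/(q+1)$, let $\mu$ be the product measure on words that gives each nonzero letter probability $\rho$ and the letter $0$ probability $1-q\rho$. Form a **random system** of constraints on $z$ by choosing, independently for each $i$:

- the equation $\beta_i^\top z=t_{i,l}$, with probability $\rho$ for each $l\in[q]$;
- no constraint, with probability $\rho$;
- the inequality $\beta_i^\top z\le t_{i,1}$, with probability $1-(q+1)\rho$.

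The following comparison is the central step. Representing cells by optimal points and then sampling constraints are ideas from the study of levels in arrangements [18, 19]. Here the sampling probabilities are chosen to reproduce the weight of each pattern exactly.

**Lemma 4.** *For an arrangement in general position, $\mu(\mathcal P)$ is at most the probability that the random system has a solution.*

*Proof.* For each subfamily of hyperplanes with a common point, consider the difference between a point $z_0$ and its projection onto their intersection. It is a unique linear combination of their normals, and each coefficient is a nonconstant affine function of $z_0$. Fix $z_0$ so that all these coefficients are nonzero.

For $a\in\mathcal P$, let $z_a$ be the point nearest to $z_0$ in

$$\{z:\ t_{i,a_i}\le\beta_i^\top z\le t_{i,a_i+1}\text{ for all }i\},$$

where $t_{i,0}=-\infty$ and $t_{i,q+1}=\infty$. Call $i$ *tight* if $\beta_i^\top z_a$ equals one of its thresholds. The optimality conditions give

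$$z_0-z_a=\sum_{i\text{ tight}}\lambda_i\beta_i.\tag{4}$$

Here $\lambda_i>0$ when the upper bound is attained and $\lambda_i<0$ when the lower bound is attained. These signs are strict by the choice of $z_0$. It follows that $z_a$ determines $a$: the sign of $\lambda_i$ determines $a_i$ for tight $i$, and $\beta_i^\top z_a$ determines it otherwise.

Let $E_a$ be the event that every index receives a constraint allowed by the following table.

| index $i$ | allowed constraints | probability |
|---|---|---|
| $a_i\ge1$, tight at $t_{i,l}$ | the equation at $t_{i,l}$ | $\rho$ |
| $a_i\ge1$, not tight | no constraint | $\rho$ |
| $a_i=0$, tight | the equation at $t_{i,1}$, or the inequality | $1-q\rho$ |
| $a_i=0$, not tight | no constraint, or the inequality | $1-q\rho$ |

Then $\mathbb P(E_a)=\mu(a)$. On $E_a$, the point $z_a$ solves the system. Every tight index carries a constraint, and every tight inequality has $\lambda_i>0$. Eq. (4) therefore certifies that $z_a$ is the unique solution nearest to $z_0$. Since $z_a$ determines $a$, the events $E_a$ are disjoint. Summing their probabilities proves the lemma. □

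**Theorem 3.** *Let $\varepsilon\in(0,1)$, $m\ge8/\varepsilon$, $(q+1)m\le n$ and $\rho=m/n$. If $d\le(1-\varepsilon)H(qm,n-m)$, then every arrangement satisfies*

$$\mu(\mathcal P)\le2\exp\Big(-\frac{\varepsilon^2m^2}{32n}\Big).$$

*Proof.* Assume general position and generate the random system in three steps.

1. Put each index in $J$ independently with probability $1-\rho$.
2. Draw independent uniform levels $l_i\in[q]$ for $i\in J$.
3. Put each $i\in J$ in $T$ independently with probability $\theta=qm/(n-m)$.

Impose $\beta_i^\top z=t_{i,l_i}$ on $T$ and $\beta_i^\top z\le t_{i,1}$ on $J\setminus T$.

If this system has a solution, then $T$ is attainable for the polyhedron $\{z:\beta_i^\top z\le t_{i,l_i},\ i\in J\}$. This polyhedron is fixed before Step 3, and the probability of a set $T$ depends only on its size. By Lemma 3, the conditional probability of a solution is at most

$$\mathbb P\big(w(T_{\nu,\theta})\le d+2\big),\qquad\nu=|J|.\tag{5}$$

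Put $H_0=H(qm,n-m)=2\theta(n-m)/(1+\theta)$, and note that $H_0\ge m$. Since $\mathbb E\nu=n-m\ge m$, we have $\nu\ge(1-\varepsilon/2)(n-m)$ except with probability $e^{-\varepsilon^2m^2/(2n)}$. For such $\nu$, Lemma 2 gives

$$\mathbb E\,w(T_{\nu,\theta})-(d+2)\ge\varepsilon H_0/2-2\ge\varepsilon m/4.$$

Thus the probability in Eq. (5) is at most $e^{-\varepsilon^2m^2/(32n)}$. Lemma 4 completes the proof. □

For $q=1$ and $m=n/2$, the threshold is $n/2$, in agreement with Cover's theorem [11]. The exponential decay also lets us tolerate errors.

**Lemma 5.** *Given $\varepsilon\in(0,1)$, $q$ and $M$, there are $\zeta>0$ and $m_0$ with the following property. Suppose $m\ge m_0$, $(q+1)m\le n\le Mm$ and $d\le(1-\varepsilon)H(qm,n-m)$. For every arrangement, a uniform word of $\mathcal A(n,m,q)$ has expected Hamming distance at least $\zeta n$ from $\mathcal P$.*

*Proof.* Take $\rho=m/n$ and $\alpha\in(0,1)$. A Hamming ball of radius $\alpha n$ contains at most $(eq/\alpha)^{\alpha n}$ words. Every letter has probability at least $1/M$, so each word in the ball has at most $M^{\alpha n}$ times the weight of its center.

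The measure $\mu$ is constant on $\mathcal A(n,m,q)$ and gives this set mass at least $(n+1)^{-q}$. By Theorem 3, the fraction of its words within distance $\alpha n$ of $\mathcal P$ is at most

$$2(n+1)^q\,(eqM/\alpha)^{\alpha n}\exp\big(-\varepsilon^2n/(32M^2)\big).$$

Choose $\alpha$ with $\alpha\log(eqM/\alpha)\le\varepsilon^2/(64M^2)$. The fraction is then at most $1/2$ for large $m$, and we may take $\zeta=\alpha/2$. □

### 4.3. Lower bounds for $AUC_M$

**Lemma 6.** *Let $\xi>0$, and suppose that $R(f)-R^*\le\xi^2$ under $\mathcal D(k,m,q)$. There are thresholds $t_{i,l}$ such that, for each $l\in[q]$ and a uniform input $a$,*

$$\sum_i\mathbb P(a_i\ge l,\ f_i\le t_{i,l})\le\xi\Lambda,\qquad\sum_i\mathbb P(a_i<l,\ f_i>t_{i,l})\le2\xi k.$$

*Proof.* Put $b_i=\mathbb P(a_i>a_i',\ f_i\le f_i')$. Eq. (2) gives $\sum_ib_i\le2\Lambda\xi^2$. Let $y=\xi\Lambda/k$, and fix $i$ and $l$.

If $\mathbb P(a_i\ge l)\le y$, take $t_{i,l}$ above all values of $f_i$. Otherwise let $u$ be the least value of $f_i$ with $\mathbb P(a_i\ge l,\ f_i\le u)>y$. As the input space is finite, we can choose $t_{i,l}$ so that $f_i>t_{i,l}$ is equivalent to $f_i\ge u$.

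In both cases $\mathbb P(a_i\ge l,\ f_i\le t_{i,l})\le y$. Independence of $a$ and $a'$ also gives $y\,\mathbb P(a_i<l,\ f_i>t_{i,l})\le b_i$. Sum over $i$. □

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $s_0\ge2$ such that the following hold for $s\ge s_0$.*

*(a) If $s\le k$ and $d\le(1-\varepsilon)H(s,k)$, some $s$-sparse distribution has $\Delta_d\ge c$.*

*(b) If $s\le k/2$ and $d\le(1-\varepsilon)H(s,k-s)$, the $s$-flat distribution $\mathcal D(k,s,1)$ has $\Delta_d\ge c$.*

*These distributions have finite support, uniform labels and $R^*>0$.*

*Proof.* In each case, let $f_i=\beta_i^\top h$ have width $d$ and excess risk at most $\xi^2$, where $\xi>0$. The $\beta_i$ and the thresholds of Lemma 6 form an arrangement. Let $\hat a$ be the pattern of the point $h(a)$. If all $q$ threshold tests at index $i$ are correct, then $\hat a_i=a_i$. It suffices to bound $\xi$ below in terms of $\varepsilon$.

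We prove (b) first. Put $M=\lceil2/\varepsilon\rceil$ and $n=\min\{k,Ms\}$, so that $2s\le n\le Ms$. We have

$$d\le(1-\varepsilon/2)H(s,n-s).\tag{6}$$

This is immediate if $n=k$. If $n=Ms$, it follows from $H(s,n-s)\ge2s(1-\varepsilon/2)$ and $d\le2s(1-\varepsilon)$.

Given the input $a$, draw a uniform $n$-set $K$ containing its support. An index outside the support belongs to $K$ with probability $(n-s)/(k-s)\le n/k$. Since $\Lambda=s$, Lemma 6 shows that $a$ and $\hat a$ differ on $K$ in at most $\xi s+2\xi n\le3\xi n$ positions in expectation.

Conditionally on $K$, the restriction of $a$ is uniform on $\mathcal A(n,s,1)$. The restriction of $\hat a$ is a pattern of the arrangement indexed by $K$. By Eq. (6) and Lemma 5 with parameters $(\varepsilon/2,1,M)$, their expected distance is at least $\zeta n$. Hence $\xi\ge\zeta/3$.

For (a), suppose first that $s\le\varepsilon k/2$. Then $d\le2s(1-\varepsilon)\le(1-\varepsilon/2)H(s,k-s)$, and (b) applies with $\varepsilon/2$.

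Otherwise put $q=\lceil4/\varepsilon\rceil$ and $m=\lfloor s/(q+1)\rfloor$, and use the $s$-sparse distribution $\mathcal D(k,m,q)$. For large $s$,

$$qm\ge(1-\varepsilon/2)s,\qquad k-m\ge(1-\varepsilon/2)k,\qquad(q+1)m\le k\le4(q+1)m/\varepsilon.$$

The harmonic mean is monotone and homogeneous, so $d\le(1-\varepsilon/2)H(qm,k-m)$. Lemma 5 with $n=k$, together with Lemma 6, gives

$$\zeta k\le\mathbb E\,\#\{i:\hat a_i\ne a_i\}\le q(\xi\Lambda+2\xi k)\le3q^2\xi k.$$

Hence $\xi\ge\zeta/(3q^2)$, which depends only on $\varepsilon$.

In all cases each input has at least two plausible labels, so Eq. (1) gives $R^*>0$. □

The last result of this section shows that the order $k/d$ in Theorem 1 is optimal, and describes the loss far below the threshold.

**Theorem 5.** *(a) For every $\varepsilon\in(0,1)$ there are $c>0$ and $k_0$ such that, whenever $k\ge k_0$ and $d\le(1-\varepsilon)k$, some distribution has $\Delta_d\ge c(k/d)R^*>0$.*

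*(b) There is an absolute constant $C$ such that, for $1\le s\le k/2$, every scorer of width $d$ under $\mathcal D(k,s,1)$ satisfies*

$$AUC_M(f)\le\tfrac12+C\sqrt{d/s}.$$

*Proof.* (a) Suppose $d\le k/4$. Take $s_0$ from Theorem 4 with $\varepsilon=1/2$, and put $s=\max\{s_0,2d\}$. For large $k$ we have $s\le k/2$ and $H(s,k-s)\ge s\ge2d$. Theorem 4(b) bounds $\Delta_d$ below by a constant, while Eq. (3) gives $0<R^*\le s_0d/(2k)$. If $d>k/4$, apply Theorem 4(a) with $s=k$ and use $R^*\le1/2\le2d/k$.

(b) Let $F_i(u)=Q(f_i<u)+\frac12Q(f_i=u)$. Then $\mathbb EF_i(f_i)=1/2$, and expanding $Q=\frac1k\sum_jP_j$ gives

$$\frac{k-1}k\Big(AUC_M(f)-\frac12\Big)=\mathbb E\sum_i\Big(\eta_i-\frac1k\Big)F_i(f_i).\tag{7}$$

Let $t_i$ be $f_i(X')$ plus a sufficiently small shift with a fair random sign. Then $F_i(u)=\mathbb P(u>t_i)$ at every value $u$ of $f_i$. Put $B_z=\{i:\beta_i^\top z>t_i\}$. The right side of Eq. (7) is at most

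$$\mathbb E_t\,\mathbb E_S\sup_z\Big(\frac{|S\cap B_z|}s-\frac{|B_z|}k\Big),$$

where $S$ is a uniform $s$-set independent of $t$.

For fixed $t$, the sets $B_z$ have VC dimension at most $d+1$. For $s$ i.i.d. uniform indices, the expected uniform deviation over such a class is $O(\sqrt{(d+1)/s})$ [20, Section 8.3]. To transfer this bound to $S$, extend the distinct sampled indices uniformly to an $s$-set. Given that set, the expected empirical measure is uniform on it, so Jensen's inequality applies. □

If $d=o(k)$, take $s=\lceil\sqrt{dk}\rceil$ in part (b). By Eq. (3) the optimal $AUC_M$ tends to $1$, whereas the best value at width $d$ tends to $1/2$.

## 5. Comparisons

### 5.1. Consequences for $ELM_M^{AUC}$

Theorems 4 and 5 hold for every draw of the hidden layer and every training set. No change of activation function, pair weights, regularizer or surrogate loss in the unified objective of Ref. [2] avoids them. The hard distributions have uniform labels, so the same bounds hold for $AUC_{macro}$.

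They also apply to hierarchical models whose last hidden layer has width $d$. Output biases do not affect AUC. A softmax output is covered with $d+1$ in place of $d$, because its logarithmic normalizer is one additional feature.

The square surrogate behaves differently. In the normalization of Ref. [2], it is

$$\overline{\mathcal R}(f)=\sum_i\sum_{j\ne i}\mathbb E\big(1-f_i(X_i)+f_i(X_j)\big)^2 .$$

**Theorem 6.** *Let $d<k$. For every distribution and every scorer of width $d$ with bounded features,*

$$\overline{\mathcal R}(f)\ge\frac{k(k-1-d)}{d+1}.$$

*Equality is attainable if the label is a function of the input and $d$ is even.*

*Proof.* By Jensen's inequality, replacing $h(X_i)$ by its mean $v_i$ does not increase the risk. Translate the $v_i$ so that they sum to zero. Then change coordinates in their span so that $\sum_iv_iv_i^\top$ is the identity, which gives $\sum_i\|v_i\|^2\le d$. For every $\beta$,

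$$\sum_{j\ne i}\big(1-\beta^\top(v_i-v_j)\big)^2=k-1-2k\beta^\top v_i+k(\beta^\top v_i)^2+\|\beta\|^2 .$$

The minimum is $k/(1+k\|v_i\|^2)-1$, attained at $\beta=kv_i/(1+k\|v_i\|^2)$. Summing over $i$ and using convexity proves the bound.

For equality, give an input of label $y$ the features $\cos(2\pi jy/k)$ and $\sin(2\pi jy/k)$ for $1\le j\le d/2$. After a common rescaling, these vectors satisfy the normalization above with $\|v_i\|^2=d/k$ for every $i$. □

For deterministic labels, the unrestricted minimum of $\overline{\mathcal R}$ is zero. The approximation term in Theorems 5 and 6 of Ref. [2] is then at least $k(k-1-d)/(d+1)$, and it cannot vanish for $d<k-1$. Yet two features, placing the classes on a regular polygon, already give $AUC_M=1$. Thus the width at which the surrogate's approximation error vanishes can be far larger than the width that AUC needs.

### 5.2. Width comparisons

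Table 2 compares the thresholds with the dimension needed for exact retrieval [8]. At $s=k/2$, exact retrieval requires essentially full width. Approaching the optimal $AUC_M$ requires two thirds of that width, or one half if the plausible labels are equally likely.

Table 2: Limiting width divided by $k$, for $s/k\to\delta$

| requirement | limit | $\delta=0.1$ | $\delta=0.25$ | $\delta=0.5$ |
|---|---|---|---|---|
| exact retrieval of all sets of size at most $s$ [8] | $\min\{2\delta,1\}$ | 0.200 | 0.500 | 1.000 |
| vanishing $\Delta_d$, all $s$-sparse distributions | $2\delta/(1+\delta)$ | 0.182 | 0.400 | 0.667 |
| vanishing $\Delta_d$, all $s$-flat distributions, $s\le k/2$ | $2\delta(1-\delta)$ | 0.180 | 0.375 | 0.500 |

## 6. Conclusion and future work

A shared hidden layer limits multi-class AUC independently of how it is trained. For a freely chosen layer and large $s$, the critical width is $H(s,k)$ for $s$-sparse distributions, and $H(s,k-s)$ for $s$-flat distributions with $s\le k/2$. For large $k$ and $3\le d\le(1-\varepsilon)k$, the worst relative excess risk over all distributions has order $k/d$.

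Three questions remain open. First, the lower bounds concern $d<k$, whereas the experiments of Ref. [2] use more neurons than classes, and a random layer may need far more neurons than a designed one. Second, Algorithm 1 uses the true posterior and an unbounded numerical range, so the thresholds may change under limited precision or data. Third, we have not determined how fast the worst excess risk decreases as $d$ approaches a threshold from below.
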